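# Active Learning for All Submodels at Once in Misspecified Linear Regression Based on Whitening of the Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Training inputs are usually designed for one model, although the model is usually selected after the outputs have been observed. We show that two stages of sampling remove this conflict in the minimax sense. Consider a $b$-dimensional linear model, a known test distribution, and outputs in $[-1,1]$ with arbitrary noise and misspecification. Let $L$ be the smallest mean squared prediction error in the model. For $0<\eta\le1$ and $n\ge Cb/\eta^2$ labels, we construct an unbiased estimator whose covariance in orthonormal coordinates is at most
$$\left(\frac{(1+\eta)L}{n}+\frac{Cb}{\eta^3n^2}\right)I.$$
One training set therefore estimates every $k$-dimensional submodel with leading error $kL/n$. For $n\ge Cb$, we determine the minimax error of this task, in the worst case over models and test distributions, up to universal constants. It is $k/n$ for passive learning, $\min\{k,bL\}/n$ for batch active learning, and $\min\{kL+kb/n,\,bL\}/n$ for both two-stage and fully sequential learning. The leading constant 1 is exact when $nL/b\to\infty$. Outside an event of small probability, the estimation error is also sub-Gaussian at an observable level. This yields an oracle inequality for any finite list of submodels, and the list need not be known when the inputs are chosen.

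**Keywords:** Active Learning, Model Selection, Misspecification of Models, Two-Stage Design, Importance Weighting, Minimax Risk.

## 1. Introduction

Active learning for regression chooses training inputs so that few labels give a small generalization error. If the model is misspecified, sampling away from the test distribution introduces bias, which importance weighting corrects asymptotically. Wiens (2000), Kanamori and Shimodaira (2003), and Sugiyama (2006) derived design criteria on this basis. Chen and Price (2019) later obtained a finite-sample result for arbitrary misspecification. With $n\ge Cb$ labels, a $b$-dimensional model whose best mean squared error is $L$ can be learned with excess error $O(bL/n)$.

These guarantees concern a model fixed in advance. Sugiyama (2006) identified the joint choice of the model and the inputs as the more important remaining problem. Its difficulty is known as the *active learning/model selection dilemma* (Sugiyama and Rubens, 2008): a good design for one model can be a poor design for another.

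A design for a large model containing all the candidates does not by itself solve the problem. The bound $O(bL/n)$ controls the trace of the error covariance, and the whole error may lie in the small submodel that is eventually selected. We need a bound of order $L/n$ *in every direction*. We use the term *whitening* for such a bound.

**Whitening by Design:** Our main result is an explicit two-stage method whose error covariance is at most $(1+\eta)(L/n)I$ plus a remainder. It requires only a known test distribution, square-integrable outputs, and $n\ge Cb/\eta^2$. For bounded outputs and fixed $\eta$, the remainder is $O(b/n^2)I$. The matrix $(L/n)I$ is the classical asymptotic covariance for a correct model with homoscedastic noise of variance $L$. Thus the inputs can be chosen so that misspecification and heteroscedasticity cost, to first order, no more than such noise.

**Limits of Batch Selection:** For one fixed model, inputs chosen without looking at labels already attain the optimal worst-case rate. For all submodels at once, we prove that they can lose a factor of order $b$. Two stages remove this loss, and further stages improve the minimax error by at most a constant factor. For bounded outputs and $n\ge Cb$, our upper and lower bounds match without logarithmic gaps.

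**Single-Trial Error and Model Selection:** Sugiyama (2006) argued that the error should be assessed conditionally on the realized design. In a similar spirit, for bounded outputs our first stage produces a number that controls the conditional fluctuations of the final estimator. Used as a noise level in a penalized criterion, it lets us compete with the best of any finite list of submodels.

**Organization:** Section 2 derives the method and states its guarantees. Section 3 gives the minimax comparison and discusses earlier work. Section 4 contains examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Derivation of the Two-Stage Method

We first formulate the problem, then explain which input density is needed and how to learn it. Throughout, $C$ denotes a universal constant that may change between occurrences, $\asymp$ means equality up to universal constant factors, and $\preceq$ is the positive semidefinite order.

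### 2.1 Problem Formulation

Test inputs follow a known distribution $q$. A query at $x$ returns an independent output $y$ from an unknown conditional distribution with mean $f(x)$. We write $\mathbb E_q$ for expectation over a test input and its output, and assume $\mathbb E_qy^2<\infty$. The prediction error of a function $g$ is
$$\mathcal L(g)=\mathbb E_q(y-g(x))^2.$$

The model $V$ is a $b$-dimensional subspace of $L^2(q)$. Let $\varphi=(\varphi_1,\dots,\varphi_b)^\top$ be an orthonormal basis, which need not be bounded. The optimal parameter and its error are
$$\alpha^*=\int f\varphi\,dq,\qquad L=\mathcal L(\varphi^\top\alpha^*).$$
With noise variance $\sigma^2$ and a model error of norm $\delta$, as in Sugiyama (2006), we have $L=\sigma^2+\delta^2$. We require neither constant noise variance nor small $\delta$.

We consider four kinds of learners, all of which may randomize.

- A *passive* learner draws its inputs independently from $q$.
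- A *batch* learner chooses all its inputs before observing any output.
- A *two-stage* learner chooses a second batch after observing the first.
- A *sequential* learner may use all earlier outputs to choose each input.

### 2.2 Generalization Error of Submodels

A *submodel* is any subspace $S\subseteq V$. Let $P_S$ be the corresponding orthogonal projection of $\mathbb R^b$, and let $L_S=\min_{g\in S}\mathcal L(g)$. Note that $L\le L_S$. An estimator $\widehat\alpha$ gives the fit $\varphi^\top P_S\widehat\alpha$ in $S$, and orthogonality yields
$$\mathcal L(\varphi^\top P_S\widehat\alpha)=L_S+G_S,\qquad G_S=\|P_S(\widehat\alpha-\alpha^*)\|^2. \tag{1}$$
Our goal is to make $\mathbb EG_S$ small for every $S$ with one training set.

### 2.3 A Density That Whitens the Error

All densities below are taken with respect to $q$. Fix a function $g\in L^2(q)$ and a positive density $p$, and write $r=y-g(x)$. From $N$ independent examples with input density $p$, form
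$$\widehat\alpha=\int g\varphi\,dq+\frac1N\sum_{i=1}^N\xi_i,\qquad \xi_i=\frac{(y_i-g(x_i))\varphi(x_i)}{p(x_i)}. \tag{2}$$
Since $\mathbb E\xi_i=\int(f-g)\varphi\,dq$, this estimator is unbiased. Its covariance is at most $H(p)/N$, where
$$H(p)=\mathbb E\,\xi_i\xi_i^\top=\mathbb E_q\frac{r^2\varphi\varphi^\top}{p}. \tag{3}$$
For $g=\varphi^\top\alpha^*$, this is the matrix whose trace underlies the criteria discussed by Sugiyama (2006, Section 3.2).

The following calculation motivates the method but is not used in the proofs. Every positive definite matrix $\rho$ of trace one defines a density $p_\rho=\varphi^\top\rho\varphi$. Suppose that $\mathbb E_q[r^2\log p_\rho]$ has an interior maximizer. Its gradient in $\rho$ is $H(p_\rho)$, which must then be a multiple of $I$. Because $\operatorname{tr}(\rho H(p_\rho))=\mathbb E_qr^2$, we obtain
$$H(p_\rho)=\mathcal L(g)I. \tag{4}$$
Eq. (4) is a weighted form of the equation for the scatter estimator of Tyler (1987) and for the radial isotropic position of Forster (2002).

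The residual is unknown, an interior maximizer need not exist, and $\rho$ has on the order of $b^2$ entries. We avoid these difficulties by controlling $H$ directly, without trying to estimate a maximizer.

### 2.4 Learning the Density

For the preliminary fit $g$ we use the following result.

**Fact** (Chen and Price, 2019, Theorems 1.1 and 2.3 and Section 5). *There is a universal constant $C_0\ge1$ such that, for every $q$, $V$ and $0<\varepsilon<1$, a batch learner with at most $C_0b/\varepsilon$ labels returns $g_0\in V$ with $\mathbb E\mathcal L(g_0)\le(1+\varepsilon)L$.*

Our algorithm has an accuracy parameter $\eta$, a clipping level $\tau$, and a matrix $\Lambda$ that distributes the remainder among directions. The default choice is $\Lambda=bI$.

> **Input:** $n$, $\eta\in(0,1]$, $\tau>0$, and $\Lambda\succ0$ with $\operatorname{tr}\Lambda^{-1}=1$.
>
> Put $\gamma=\eta/14$, $\kappa=\gamma/(4\tau^2)$, $m=\lfloor\gamma n\rfloor$, and $N=n-2m$.
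>
> **First stage.** Obtain $g_0$ from the Fact with $\varepsilon=\gamma$, and clip it to $[-\tau,\tau]$ to obtain $g$. In the same batch, independently gather $m$ examples $(\tilde x_t,\tilde y_t)$ with inputs drawn from $q$.
>
> **Computation of the density.** Put $A_0=0$. For $t=1,\dots,m$:
>
> 1. Find $u_{t-1}$ such that $M_{t-1}=u_{t-1}I+\gamma^{-1}\Lambda-\kappa A_{t-1}$ is positive definite and $\operatorname{tr}M_{t-1}^{-1}=1$.
> 2. Put $p_t=(1-2\gamma)\,\varphi^\top M_{t-1}^{-1}\varphi+\gamma\,\varphi^\top\Lambda^{-1}\varphi+\gamma$.
> 3. Put $s_t=\min\{(\tilde y_t-g(\tilde x_t))^2,4\tau^2\}$.
> 4. Put $Z_t=s_t\,\varphi(\tilde x_t)\varphi(\tilde x_t)^\top/p_t(\tilde x_t)$ and $A_t=A_{t-1}+Z_t$.
>
> **Second stage.** Gather $N$ independent examples with input density $\bar p=\frac1m\sum_{t=1}^m p_t$.
>
> **Output:** $\widehat\alpha$ from Eq. (2) with $p=\bar p$.

The number $u_{t-1}$ exists and is unique. Indeed, on the half-line where the matrix is positive definite, the trace of its inverse decreases continuously from infinity to zero. Each $p_t$ integrates to one by orthonormality. Computing $\bar p$ takes $m$ eigendecompositions of $b\times b$ matrices and $m$ scalar root searches. The algorithm does not use $L$.

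The key property is a deterministic counterpart of Eq. (4).

**Lemma 1** *For every sequence of first-stage examples,*
$$A_m\preceq\frac{\sum_{t=1}^m s_t}{(1-\gamma)(1-3\gamma)}\,I+\frac{4\tau^2}{\gamma^2}\Lambda.$$

Each $p_t$ is computed before the $t$-th example is used. The lemma therefore transfers to the population without a uniform convergence argument.

**Theorem 1** *Let $n\ge Cb/\eta^2$, and put $e_\tau=\mathbb E_q(y^2-\tau^2)_+$. The algorithm uses at most $n$ labels, satisfies $\mathbb E\widehat\alpha=\alpha^*$, and has*
$$\mathbb E(\widehat\alpha-\alpha^*)(\widehat\alpha-\alpha^*)^\top\preceq\frac{(1+\eta)L}{n}I+\frac{C}{\eta^3}\left(\frac{\tau^2}{n^2}+\frac{e_\tau}{n}\right)\Lambda. \tag{5}$$
*In particular, if $|y|\le1$, $\tau=1$ and $\Lambda=bI$, then every submodel $S$ satisfies*
$$\mathbb EG_S\le\dim(S)\left(\frac{(1+\eta)L}{n}+\frac{Cb}{\eta^3n^2}\right). \tag{6}$$

For unbounded outputs we may take $\tau=n^{1/4}$. Then, for fixed $\eta$ and $\Lambda$, the remainder in Eq. (5) is $o(1/n)$ for every fixed problem with $\mathbb E_qy^2<\infty$.

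### 2.5 Single-Trial Error and Model Selection

Selecting a submodel from the data requires tail bounds. In this subsection we assume $|y|\le1$ and $n\ge Cb$, and we run the algorithm with $\eta=\tau=1$ and $\Lambda=bI$.

Let $\mathcal F$ denote all information from the first stage. For $0<\beta<1$, define
$$K=\frac{4b}{\gamma^2},\qquad \ell=\log\frac{2b}{\beta},\qquad \widehat\nu=\frac{8(\|A_m\|+K\ell)}{mN},$$
where $\|A_m\|$ is the operator norm. The number $\widehat\nu$ is available before the second stage.

**Theorem 2** *In this setting, $\mathbb E\widehat\nu\le C(L/n+b\ell/n^2)$. There is an event $\mathcal E$ of probability at least $1-\beta$ such that, for every $h\in\mathbb R^b$,*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\exp\langle h,\widehat\alpha-\alpha^*\rangle\mid\mathcal F\right]\le\exp(\widehat\nu\|h\|^2/2). \tag{7}$$

The right-hand side is the moment generating function of $\mathcal N(0,\widehat\nu I)$. We can therefore apply methods developed for a vector observed in white noise.

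Let $S_1,\dots,S_J$ be fixed submodels of dimensions $k_j\ge1$, with positive weights $\pi_j$ summing to at most one. Put $\beta=n^{-2}$ and
$$\theta_j=P_{S_j}\widehat\alpha,\qquad \theta_w=\sum_jw_j\theta_j,\qquad \operatorname{pen}_j=8\widehat\nu\left(k_j+\log\frac1{\pi_j}\right).$$
Following the $Q$-aggregation approach (Dai et al., 2014; Bellec, 2018), choose a probability vector $\widehat w$ that minimizes
$$Q(w)=\frac12\|\theta_w-\widehat\alpha\|^2+\frac12\sum_jw_j\|\theta_j-\widehat\alpha\|^2+\sum_jw_j\operatorname{pen}_j.$$
Let $\widehat f$ be $\varphi^\top\theta_{\widehat w}$ clipped to $[-1,1]$. This predictor combines the candidates and need not belong to any one of them.

**Theorem 3** *In the same setting,*
$$\mathbb E\mathcal L(\widehat f)\le\min_j\left\{L_{S_j}+C\left(k_j+\log\frac1{\pi_j}\right)\left(\frac Ln+\frac{b\log n}{n^2}\right)\right\}.$$
*The training inputs depend on neither the list nor its weights.*

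## 3. Relation to Existing Methods

We first compare whole classes of learners and then discuss particular methods.

### 3.1 Passive, Batch and Sequential Learning

For $1\le k\le b$ and $0<L_0\le1$, define
$$R=\sup_{q,\ \dim V\le b}\ \ \inf_{\text{learner}}\ \ \sup_{|y|\le1,\ L\le L_0}\ \ \sup_{S\subseteq V,\ \dim S\le k}\mathbb EG_S.$$
The middle supremum is over conditional output distributions, and the learner uses at most $n$ labels. A subscript indicates the kind of learner allowed.

**Theorem 4** *For $n\ge Cb$,*
$$R_{\rm passive}\asymp\frac kn,\qquad R_{\rm batch}\asymp\min\left\{\frac kn,\frac{bL_0}{n}\right\},$$
$$R_{\text{two-stage}}\asymp R_{\rm sequential}\asymp\min\left\{\frac{kL_0}{n}+\frac{kb}{n^2},\ \frac{bL_0}{n}\right\}.$$
*Along any sequence of parameters with $nL_0/b\to\infty$, both $R_{\text{two-stage}}$ and $R_{\rm sequential}$ equal $(1+o(1))kL_0/n$. The lower bounds remain valid if $S$ is disclosed to the learner after the labels have been collected.*

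The asymptotic lower bound $kL_0/n$ holds even if $S$ is disclosed *before* sampling (Appendix E). To first order, not knowing the submodel therefore has no minimax cost, even in the constant.

When also $n\ge b/L_0$, batch learning loses a factor of order $\min\{1/L_0,\,b/k\}$. For $k=1$, $L_0=1/b$ and $n\ge Cb^2$, this factor has order $b$, and batch learning has the same minimax rate as passive learning.

### 3.2 Active Learning without Looking at Labels

The criteria of Wiens (2000) and Sugiyama (2006) minimize the noise contribution to the total error of one model. Leverage-based designs and their refinements allow arbitrary misspecification (Cohen and Migliorati, 2017; Chen and Price, 2019; Dereziński et al., 2019). Gajjar et al. (2026) study leverage score sampling for constrained regression. Sugiyama and Rubens (2008) design inputs for an ensemble of candidate models, and Fermin and Ludeña (2012) analyze the joint selection of a model and a sampling scheme.

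**Comparison with the Proposed Method:** For bounded outputs and $n\ge Cb/L$, taking $S=V$ in Eq. (6) recovers the order $bL/n$ of Chen and Price (2019). The same estimator also has error $O(L/n)$ in each direction. By Theorem 4, no choice of inputs made without labels can provide this guarantee in general.

Our optimality statements are minimax. For one particular, nearly correct model with homoscedastic noise, a variance-only design can have a smaller total error than our bound.

### 3.3 Active Learning That Uses Labels

Kanamori and Shimodaira (2003) estimate a trace criterion from a passive first stage and then optimize the second-stage density. We adopt their two-stage structure. Sabato and Munos (2014) obtain finite-sample guarantees for a fixed linear model by learning a stratified design. For binary classification, Hanneke (2025) proved that active learning improves the leading term of the passive sample complexity by a factor proportional to the best error in the class.

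**Comparison with the Proposed Method:** Our improvement from $k/n$ to $kL/n$ is analogous to that of Hanneke (2025). The results above control the excess error of one class specified before sampling. Theorem 1 controls the entire error covariance, and hence all submodels and linear functionals at once.

The barrier behind Lemma 1 is related to the method of Batson et al. (2012) and to its interpretation as regularized online learning by Allen-Zhu et al. (2015). The logarithmic objective in Section 2.3 is a matrix version of log-optimal portfolio selection (Cover, 1991). Log-determinant regularization was used for that matrix problem by Zimmert et al. (2022).

## 4. Examples

We give two analytical examples, both with $|y|\le1$ and $n\ge Cb$.

**Variable Selection:** Let $V$ be spanned by $b$ linearly independent features with arbitrary correlations. Give each subset of size $k$ the weight $1/(b\binom bk)$, and let $L_{(k)}$ be the error of the best such subset. Theorem 3 gives
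$$\mathbb E\mathcal L(\widehat f)\le\min_{1\le k\le b}\left\{L_{(k)}+Ck\log\frac{eb}{k}\left(\frac Ln+\frac{b\log n}{n^2}\right)\right\}.$$

In the batch lower bound of Appendix E, the target is a combination of $k$ features. Hence any batch learner, whatever predictor it returns, has worst-case excess error over $L_{(k)}$ at least a constant times $\min\{k,bL_0\}/n$. The advantage of a second stage thus persists when the submodel must be found from the data. Our design does not enumerate subsets, although the aggregation step does.

**Nested Models:** Let $S_k$ be spanned by $\varphi_1,\dots,\varphi_k$. Choose $\Lambda$ diagonal with $\Lambda_{ii}=c\,i\log^2(i+1)$, where $c=\sum_{i\le b}1/(i\log^2(i+1))$ is bounded by a universal constant. Theorem 1 with $\eta=\tau=1$ gives
$$\mathbb EG_{S_k}\le\frac{2kL}{n}+\frac{Ck^2\log^2(k+1)}{n^2}\qquad\text{for every }k\le b.$$
The remainder does not depend on $b$. The largest model may therefore have dimension proportional to $n$ without weakening the guarantees for small models.

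## 5. Conclusions

With a known test distribution, two stages of sampling bound the error of misspecified linear regression in every direction by essentially the classical value $L/n$. For bounded outputs, this gives one design that is asymptotically minimax for all submodels and supports subsequent selection among them. Batch designs cannot do so in general.

We have not optimized the dependence on $\eta$, and we make no optimality claim for the logarithmic factors in Theorem 3. The effect of estimating the test distribution and the empirical performance of the method remain to be studied.

## Appendix A. Proof of Lemma 1

Define $u_m$ and $M_m$ by the rule used in the algorithm. For $0\le t\le m$, let
$$\Psi_t=\min_u\left\{u-\log\det(uI+\gamma^{-1}\Lambda-\kappa A_t)\right\},$$
where $u$ ranges over the values for which the matrix is positive definite. The objective is convex, and its derivative is one minus the trace of the inverse matrix. Its minimizer is therefore $u_t$.

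Put $d_t=\kappa\operatorname{tr}(M_{t-1}^{-1}Z_t)$. The definition of $p_t$ and the bound $\kappa s_t\le\gamma$ give
$$0\le d_t\le\frac{\kappa s_t}{1-2\gamma}\le\frac{\gamma}{1-2\gamma}<1.$$
Since $Z_t$ has rank at most one, $M_{t-1}-\kappa Z_t$ is positive definite with determinant $(1-d_t)\det M_{t-1}$. Evaluating the objective for $\Psi_t$ at $u_{t-1}$ yields
$$\Psi_t-\Psi_{t-1}\le-\log(1-d_t)\le\frac{d_t}{1-d_t}\le\frac{\kappa s_t}{1-3\gamma}.$$
Taking $u=0$ shows that $\Psi_0\le-\log\det(\gamma^{-1}\Lambda)$. Hence
$$\Psi_m+\log\det(\gamma^{-1}\Lambda)\le\frac{\kappa\sum_ts_t}{1-3\gamma}.$$

If $u_m>0$, then $A_m\succeq0$ and $\operatorname{tr}\Lambda^{-1}=1$ imply
$$\Psi_m+\log\det(\gamma^{-1}\Lambda)\ge u_m-\log\det(I+\gamma u_m\Lambda^{-1})\ge(1-\gamma)u_m.$$
It follows that
$$u_m\le\frac{\kappa\sum_ts_t}{(1-\gamma)(1-3\gamma)},$$
and this also holds trivially if $u_m\le0$. Finally, $M_m\succ0$ gives $\kappa A_m\preceq u_mI+\gamma^{-1}\Lambda$. Dividing by $\kappa$ proves the lemma. ■

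## Appendix B. Proof of Theorem 1

We may assume $n\ge2C_0b/\gamma^2$. Then $m\ge\gamma n/2\ge C_0b/\gamma$, so the total number of labels is at most $2m+N=n$.

Clipping satisfies
$$(y-g(x))^2\le(y-g_0(x))^2+(|y|-\tau)_+^2.$$
This is clear if $|y|\le\tau$. If $y>\tau$, then either $g(x)=\tau$ or $g_0(x)\le g(x)<y$, and the inequality holds in both cases. The case $y<-\tau$ is symmetric. Since $(|y|-\tau)_+^2\le(y^2-\tau^2)_+$, the Fact gives
$$\mathbb E\mathcal L(g)\le(1+\gamma)L+e_\tau. \tag{8}$$

By the Cauchy–Schwarz inequality, $\varphi\varphi^\top\preceq(\varphi^\top\Lambda^{-1}\varphi)\Lambda$. Therefore, at every input,
$$\varphi\varphi^\top/p_t\preceq\gamma^{-1}\Lambda. \tag{9}$$
Also, $r^2\le2y^2+2\tau^2$ implies $(r^2-4\tau^2)_+\le2(y^2-\tau^2)_+$.

Let $\mathbb E_{t-1}$ denote expectation given $g$ and the first $t-1$ passive examples. These determine $p_t$. Splitting $r^2$ into its truncated part and the rest, and using Eq. (9), we get
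$$H(p_t)\preceq\mathbb E_{t-1}Z_t+\frac{2e_\tau}{\gamma}\Lambda.$$
Convexity of the reciprocal gives $H(\bar p)\preceq\frac1m\sum_tH(p_t)$. Taking expectations, applying Lemma 1, and using $\mathbb Es_t\le\mathbb E\mathcal L(g)$, we obtain
$$\mathbb EH(\bar p)\preceq\frac{\mathbb E\mathcal L(g)}{(1-\gamma)(1-3\gamma)}I+\left(\frac{4\tau^2}{\gamma^2m}+\frac{2e_\tau}{\gamma}\right)\Lambda. \tag{10}$$

Given the first stage, $\widehat\alpha$ has mean $\alpha^*$ and covariance at most $H(\bar p)/N$. It is thus unbiased, with covariance at most $\mathbb EH(\bar p)/N$.

Insert Eq. (8) into Eq. (10) and use $N\ge(1-2\gamma)n$. The coefficient of $(L/n)I$ is at most
$$\frac{1+\gamma}{(1-\gamma)(1-3\gamma)(1-2\gamma)}\le\frac1{1-7\gamma}\le1+\eta.$$
The other terms are bounded as in Eq. (5), because $m\ge\gamma n/2$ and $I\preceq\Lambda$. Taking the trace against $P_S$ gives Eq. (6). ■

## Appendix C. Proof of Theorem 2

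Here $|r|\le2$, so no residual is truncated and $\mathbb E_{t-1}Z_t=H(p_t)$. Lemma 1 and Eq. (8) give $\mathbb E\|A_m\|\le C(mL+b)$. Since $m\asymp N\asymp n$, the bound on $\mathbb E\widehat\nu$ follows.

We use the following consequence of Lieb's concavity theorem (Tropp, 2011). For a fixed symmetric matrix $D$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{D+X}\le\operatorname{tr}\exp(D+\log\mathbb Ee^X).$$
We have $\log Y\preceq Y-I$ for $Y\succ0$, and the trace exponential is monotone. Iterating therefore shows that every bounded adapted sequence of symmetric $b\times b$ matrices satisfies
$$\mathbb E\operatorname{tr}\exp\sum_t\left(X_t-\mathbb E_{t-1}e^{X_t}+I\right)\le b.$$
By Markov's inequality, with probability at least $1-\beta/2$,
$$\sum_t\left(X_t-\mathbb E_{t-1}e^{X_t}+I\right)\preceq\ell I. \tag{11}$$

Eq. (9) also holds with $\bar p$ in place of $p_t$, and $\bar p\ge\gamma$. Consequently, $Z_t\preceq KI$ and $\xi_i\xi_i^\top\preceq KI$.

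First apply Eq. (11) to $X_t=-Z_t/K$, using $e^{-z}\le1-z/2$ on $[0,1]$. This gives $\sum_tH(p_t)\preceq2A_m+2K\ell I$, and hence
$$H(\bar p)\preceq aI,\qquad a=\frac{2(\|A_m\|+K\ell)}{m}. \tag{12}$$
Next, conditionally on $\mathcal F$, apply Eq. (11) to $X_i=\xi_i\xi_i^\top/K$, using $e^z\le1+2z$ on $[0,1]$. This gives
$$\sum_i\xi_i\xi_i^\top\preceq2NH(\bar p)+K\ell I. \tag{13}$$
Let $\mathcal E$ be the event that Eqs. (12) and (13) both hold. Its probability is at least $1-\beta$. Since $K\ell\le Na$, on $\mathcal E$ we have
$$\sum_i\xi_i\xi_i^\top+NH(\bar p)\preceq4NaI=N^2\widehat\nu I. \tag{14}$$

For every real $z$,
$$e^{z-z^2/2}\le\frac1{1-z+z^2/2}\le1+z+z^2/2.$$
The second inequality follows from $(1-z+z^2/2)(1+z+z^2/2)=1+z^4/4$, an observation used by Catoni (2012). Apply this bound to the conditionally independent variables $z_i=\langle h,\xi_i\rangle/N$. Taking conditional expectations, using $1+v\le e^v$, and multiplying over $i$, we obtain
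$$\mathbb E\left[\exp\left(\langle h,\widehat\alpha-\alpha^*\rangle-\frac{h^\top\big(\sum_i\xi_i\xi_i^\top+NH(\bar p)\big)h}{2N^2}\right)\,\middle|\,\mathcal F\right]\le1.$$
Restricting to $\mathcal E$ and using Eq. (14) proves Eq. (7). ■

## Appendix D. Proof of Theorem 3

Fix $j$. Put $\zeta=\widehat\alpha-\alpha^*$, and let $P_{ij}$ be the projection corresponding to $S_i+S_j$.

The function $Q$ is the sum of $\frac12\|\theta_w\|^2$ and an affine function of $w$. First-order optimality on the simplex therefore shows that its value at the $j$-th vertex is at least $Q(\widehat w)+\frac12\|\theta_j-\theta_{\widehat w}\|^2$. Now use the identity
$$\sum_iw_i\|\theta_i-v\|^2=\|\theta_w-v\|^2+\sum_iw_i\|\theta_i-\theta_w\|^2$$
with $v=\widehat\alpha$ and with $v=\theta_j$. The optimality inequality becomes
$$\|\theta_{\widehat w}-\widehat\alpha\|^2-\|\theta_j-\widehat\alpha\|^2\le\operatorname{pen}_j-\sum_i\widehat w_i\left(\operatorname{pen}_i+\tfrac12\|\theta_i-\theta_j\|^2\right).$$
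Replacing $\widehat\alpha$ by $\alpha^*$ on the left adds $2\sum_i\widehat w_i\langle\zeta,\theta_i-\theta_j\rangle$. Moreover,
$$2\langle\zeta,\theta_i-\theta_j\rangle-\tfrac12\|\theta_i-\theta_j\|^2\le2\|P_{ij}\zeta\|^2.$$
We have $\mathcal L(\varphi^\top\theta)=L+\|\theta-\alpha^*\|^2$, and clipping cannot increase the prediction error. Together with Eq. (1), this gives
$$\mathcal L(\widehat f)-L_{S_j}\le\|P_{S_j}\zeta\|^2+\operatorname{pen}_j+W,\qquad W=\max_i\{2\|P_{ij}\zeta\|^2-\operatorname{pen}_i\}. \tag{15}$$

Let $P$ be a fixed orthogonal projection of rank $d$. In Eq. (7), take $h=Pz/\sqrt{2\widehat\nu}$ and integrate over an independent standard Gaussian vector $z$. This yields
$$\mathbb E\left[\mathbf 1_{\mathcal E}e^{\|P\zeta\|^2/(4\widehat\nu)}\mid\mathcal F\right]\le\mathbb Ee^{\|Pz\|^2/4}=2^{d/2}\le e^d.$$
Since $P_{ij}$ has rank at most $k_i+k_j$,
$$\mathbb E\left[\mathbf 1_{\mathcal E}e^{W/(8\widehat\nu)}\mid\mathcal F\right]\le\sum_i\pi_ie^{-k_i}e^{k_i+k_j}\le e^{k_j}.$$
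The elementary inequality $v\le k_j+e^{v-k_j}$ now gives
$$\mathbb E[\mathbf 1_{\mathcal E}W\mid\mathcal F]\le8\widehat\nu(k_j+1),\qquad \mathbb E[\mathbf 1_{\mathcal E}\|P_{S_j}\zeta\|^2\mid\mathcal F]\le4\widehat\nu(k_j+1).$$
Outside $\mathcal E$ we use $\mathcal L(\widehat f)\le4$. Eq. (15) then implies
$$\mathbb E\mathcal L(\widehat f)-L_{S_j}\le32\left(k_j+\log\frac1{\pi_j}\right)\mathbb E\widehat\nu+\frac4{n^2}.$$
Since $\ell=\log(2bn^2)\le C\log n$, Theorem 2 completes the proof. ■

## Appendix E. Proof of Theorem 4

**Upper Bounds:** Eq. (2) with $g=0$ and $p=1$ is a passive estimator with covariance at most $I/n$. It gives the bound $k/n$, which is also available to batch learners. The Fact gives a batch learner with $\mathbb EG_S\le\mathbb EG_V\le C_0bL_0/n$. Eq. (6) with $\eta=1$ gives the two-stage bound $C(kL_0/n+kb/n^2)$. Choosing the best available learner proves each upper bound.

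If $nL_0/b\to\infty$, apply Eq. (6) with an arbitrarily small fixed $\eta$. This gives the upper bound $(1+o(1))kL_0/n$.

**Common Setting for the Lower Bounds:** The input space consists of at most $b$ points of equal mass $\mu$, together with an extra point that carries the remaining mass and has output zero. The model $V$ is spanned by the indicators of the former points. We call $k$ of these points *active*, and all other outputs are zero. The submodel $S$ is spanned by the indicators of the active points.

Then $f\in S$, so $L$ is the average noise variance. The error $G_S$ is $\mu$ times the sum of the squared errors in estimating the $k$ active means. Each bound below averages over a prior and so also bounds the supremum.

We first record a bound that will be used twice. Let the outputs at the active points lie in $\{-1,1\}$. Draw their means $\vartheta_i$ independently from the density $t^{-1}\cos^2(\pi\vartheta/(2t))$ on $[-t,t]$, where $t<1$. This density has Fisher information $\pi^2/t^2$.

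Let $n_i$ be the number of queries at point $i$. Under any sequential design, the score for $\vartheta_i$ is a sum of martingale differences, so its Fisher information is $\mathbb E_\vartheta n_i/(1-\vartheta_i^2)$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error is at least the reciprocal of the sum of the prior information and the average Fisher information. Thus
$$\mathbb E(\widehat\vartheta_i-\vartheta_i)^2\ge\left(\frac{\mathbb En_i}{1-t^2}+\frac{\pi^2}{t^2}\right)^{-1}.$$
If the active points receive at most $n'$ queries in expectation, Jensen's inequality gives
$$\mathbb EG_S\ge k\mu\left(\frac{n'}{k(1-t^2)}+\frac{\pi^2}{t^2}\right)^{-1}. \tag{16}$$
In this construction $L\le k\mu$.

**Sequential Learning, Leading Term:** Use just $k$ points, all active, with $\mu=L_0/k$. The submodel is then known in advance. Eq. (16) with $n'=n$ and $t^2=\frac12\sqrt{k/n}$ gives
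$$R_{\rm sequential}\ge\frac{kL_0}{n}\left(1+21\sqrt{k/n}\right)^{-1}. \tag{17}$$
If $nL_0/b\to\infty$, then $k/n\to0$, which proves the exact leading constant.

**Sequential Learning, Remainder:** Put $d=\lfloor b/k\rfloor$, so that $b/2\le dk\le b$. Use $k$ groups of $d$ points, with
$$t=\frac{dk}{16n},\qquad \mu=\min\left\{\frac1{dk},\frac{L_0}{kt}\right\}.$$
Independently in each group, choose one active point and a sign uniformly at random. A query at that point returns the sign with probability $t$ and returns zero otherwise. Then $L\le k\mu t\le L_0$.

Fix a group. Condition on the learner's internal randomness and on the output sequences of all other groups. If this group returned only zeros, the learner would query a fixed sequence of its points. The actual run follows that sequence until the group first returns a nonzero output. By a union bound, the probability of a nonzero output within the first $\lfloor4n/k\rfloor$ queries to the group is at most
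$$\frac{4n}{k}\cdot\frac td=\frac14.$$

At most $k/4$ groups receive more than $4n/k$ queries. In expectation, at least $k/2$ groups therefore return no nonzero output. In each such group the sign remains uniform given the observations, even if $S$ is then disclosed. Each contributes at least $\mu t^2$ to the conditional expected error. Hence
$$R_{\rm sequential}\ge\frac{k\mu t^2}{2}=\frac12\min\left\{\frac{t^2}{d},L_0t\right\}\ge\frac1C\min\left\{\frac{kb}{n^2},\frac{bL_0}{n}\right\}.$$
Together with Eq. (17), this proves the sequential lower bound, which also applies to two-stage learners.

**Batch Learning:** Use $d=\lfloor b/k\rfloor$ groups of $k$ points, with $\mu=\min\{L_0/k,\,1/(dk)\}$. The distribution of the design does not depend on the outputs, so some fixed group receives at most $n/d$ queries in expectation. Make that group active. Eq. (16) with $t=1/2$, together with $n\ge dk$, gives
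$$R_{\rm batch}\ge\frac{k\mu\cdot dk}{41n}\ge\frac{\min\{k,bL_0\}}{82n}.$$

**Passive Learning:** Use $k$ active points of mass $1/(2n)$, with noiseless outputs given by independent uniform signs. Then $L=0$. Each point is absent from the sample with probability at least $1/2$, in which case its sign remains uniform. Therefore $R_{\rm passive}\ge k/(4n)$. ■
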